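# Stationary Points of Scale-Invariant Minimization Reformulations of Complementarity Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce two merit functions for problems defined by a continuously differentiable map $F$. The first is for the nonlinear complementarity problem, and the second is for variational inequalities over any closed convex set with nonempty interior. Both are continuously differentiable except at the zeros of $F$, which are solutions. A constrained stationary point of either function is a solution whenever the Jacobian is copositive on the feasible directions orthogonal to $F(x)$. Thus, no regularity assumption is needed if $F$ is quasimonotone. A block form of the result contains Solodov's regularity theorem. The second function also satisfies a quantitative version of the result, and its level sets are bounded if $F$ is pseudomonotone and the solution set is nonempty and bounded. In contrast, every merit function that is a continuous function of $(x,F(x))$ has a spurious local minimizer on some pseudomonotone problem.

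**Key Words.** Complementarity problems, variational inequalities, stationary points, regularity conditions, quasimonotone maps.

## 1. Introduction

Let $X\subset\mathbb R^n$ be closed and convex with nonempty interior, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The variational inequality VI$(X,F)$ asks for a point $x\in X$ with

$$\langle F(x),y-x\rangle\ge0\qquad\text{for all }y\in X. \tag{1}$$

Its solution set is denoted by $S$. The choice $X=\mathbb R^n_+$ gives the nonlinear complementarity problem (NCP).

One can try to solve (1) by minimizing over $X$ a nonnegative merit function whose zeros are the solutions. Descent methods find stationary points, so one has to exclude *spurious* ones, that is, stationary points outside $S$. For the NCP, Solodov (Ref. 1) studied the functions $\sum_i\psi(x_i,F_i(x))$, where $\psi$ is one of

$$\psi_1(a,b)=ab+\frac{(a-\rho b)_+^2-a^2}{2\rho}\quad(\rho>0),\qquad \psi_2(a,b)=a(b)_+^2+(-b)_+^2. \tag{2}$$

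The first comes from Refs. 2–3. Building on Ref. 4, he proved that a stationary point is a solution if and only if it satisfies a regularity condition, which holds in particular when $\nabla F(x)$ is a $P$-matrix.

With the Fischer–Burmeister function, a $P_0$-matrix suffices (Refs. 5–6); see also Ref. 7, and Ref. 8 for boxes. On general convex sets, the standard assumption for the regularized gap function is a positive definite Jacobian (Refs. 2 and 9). Recent work treats nonmonotone problems under error bound or Kurdyka–Łojasiewicz conditions (Refs. 10–11).

None of these results covers all pseudomonotone problems. For example, the NCP with $F(x)=(x-1)e^{2x}$ is pseudomonotone and has the unique solution $1$, yet $0$ is a strict local minimizer of both merit functions of Ref. 1. The dual gap function does cover this class, but it is nonsmooth in general, and evaluating it requires a global maximization that need not be concave (Ref. 12). We shall prove that the difficulty in the example is shared by *every* continuous function of $(x,F(x))$. A smooth function can avoid it only by depending on the direction of $F(x)$ and not on its length.

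We construct two such functions,

$$g_j(x):=\varphi_j(x,F(x)),\qquad j=1,2.$$

In both cases $\varphi_j(a,0):=0$. Let now $a,b\in\mathbb R^n$ with $b\neq0$.

The first function is for $X=\mathbb R^n_+$. Consider the orthonormal vectors of $\mathbb R^{n+1}$

$$A:=\frac{(a,1)}{\alpha},\qquad B:=\frac{(b,-\langle a,b\rangle)}{\beta},$$

where $\alpha$ and $\beta$ are the norms of the numerators. We set

$$\varphi_1(a,b):=\tau^2,\qquad\text{where }\tau\ge0\text{ solves }\ \tau=\|(-B-\tau A)_+\|. \tag{3}$$

After squaring, this equation is piecewise quadratic with at most $n+1$ breakpoints. It is solved by sorting them and solving one quadratic equation.

The second function is for general $X$. Fix $c\in\operatorname{int}X$. For $y\in X$, let $\delta(y)$ be the largest $t\in[0,1]$ such that the closed ball with center $y$ and radius $t$ lies in $X$. For $s\in\mathbb R$ and $t\ge0$, let

$$\sigma(s,t):=\begin{cases}0,&s\le0,\\ s(2-s/t),&0<s<t,\\ t,&s\ge t.\end{cases}$$

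With $u:=b/\|b\|$, we set

$$\varphi_2(a,b):=\max_{y\in X}H(a,b,y),\qquad H(a,b,y):=\sigma\big(\langle u,a-y\rangle,\delta(y)\big)^2e^{\|y-a\|^2-2\|y-c\|^2}. \tag{4}$$

Where it is positive, $H$ has a strongly concave logarithm in $y$. Hence (4) is a convex optimization problem, and it uses a single value of $F$.

Our main result, Theorem 3.1, is a necessary and sufficient regularity condition for sums of the functions (2)–(4) over blocks of variables. If only (2) is used, it is Theorem 3.1 of Ref. 1. If there is a single block, it shows that $g_1$ and $g_2$ have no spurious stationary points when $F$ is quasimonotone. To our knowledge, no merit function that is smooth outside $S$ was known to have this property, even for pseudomonotone NCPs. The two special cases use different functions, and this is unavoidable: for $n\ge2$, no function of $(x,F(x))$ that is smooth where $F(x)\ne0$ serves both $P$-matrix problems and pseudomonotone problems (Proposition 3.1).

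Several ingredients are borrowed. Testing stationarity against $\nabla_b\varphi$, and using the sign of $\langle\nabla_a\varphi,\nabla_b\varphi\rangle$, is the method of Refs. 1, 4 and 13. The vector $(b,-\langle a,b\rangle)$ occurs in the homogeneous model of Andersen and Ye (Ref. 14). Formula (4) is a smoothed and weighted relative of the largest inscribed ball in the cutting plane method of Elzinga and Moore (Ref. 15), and the normalized quantity $\langle u,a-y\rangle$ is familiar from subgradient methods (Ref. 16). The Jacobian property of quasimonotone maps that we use is from Ref. 17.

Our notation is as follows. Norms are Euclidean, $(\cdot)_+$ is the componentwise positive part, and the rows of $\nabla F$ are the gradients of the $F_i$. The cone of feasible directions at $a\in X$ is

$$D_X(a):=\{t(y-a)\mid t\ge0,\ y\in X\}.$$

A point $x\in X$ is *stationary* for $f$ if $f$ is differentiable at $x$ and $\langle\nabla f(x),v\rangle\ge0$ for all $v\in D_X(x)$. On the orthant, these are the KKT points. A pair $(a,b)\in X\times\mathbb R^n$ is *solved* if $\langle b,v\rangle\ge0$ for all $v\in D_X(a)$, and *unsolved* otherwise. Thus $x\in S$ if and only if $(x,F(x))$ is solved.

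**Definition 1.1.** The map $F$ is

(i) *pseudomonotone* on $X$ if, for $x,y\in X$, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

(ii) *quasimonotone* on $X$ if, for $x,y\in X$, $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

The product of a monotone map and a positive scalar function is pseudomonotone, and pseudomonotone maps are quasimonotone.

## 2. Preliminary Results

Whenever $j=1$, it is understood that $X=\mathbb R^n_+$. We first check that (3) and (4) define merit functions.

**Lemma 2.1.** Let $j\in\{1,2\}$. The function $\varphi_j$ is well defined, nonnegative and continuously differentiable on $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$, and its gradient vanishes at its zeros in this set. For $a\in X$, we have $\varphi_j(a,b)=0$ if and only if $(a,b)$ is solved.

**Proof.** Pairs $(a,0)$ with $a\in X$ are solved, so let $b\neq0$.

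For $j=1$, put $G(t):=\|(-B-tA)_+\|$ and $\theta:=\|(-A)_+\|$. The last component of the unit vector $A$ is positive, so $\theta<1$. For $t'\ge t$,

$$G(t')\le G(t)+\theta(t'-t).$$

Thus $t-G(t)$ is continuous, is nonpositive at $0$, and increases at a rate of at least $1-\theta$. It therefore has a unique zero $\tau\ge0$. If primes refer to another pair $(a',b')$, then

$$(1-\theta')|\tau-\tau'|\le\|B-B'\|+\tau\|A-A'\|,$$

so $\tau$ is locally Lipschitz continuous.

Where $\tau>0$, the implicit function theorem shows that $\tau$ is continuously differentiable, since $\|(\cdot)_+\|$ is continuously differentiable where it is positive. Where $\tau=0$, the Lipschitz property shows that $\tau^2$ has zero gradient, and that the nearby gradients $2\tau\nabla\tau$ tend to zero. Finally, $\tau=0$ means $B\ge0$, that is, $b\ge0$ and $\langle a,b\rangle\le0$. For $a\ge0$, this says that $(a,b)$ is solved.

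For $j=2$, we use Danskin's theorem (Ref. 18) in the following form. Suppose that $H(\xi,y)$ and $\nabla_\xi H(\xi,y)$ are continuous for $\xi$ in an open set and $y$ in a compact metric space. Suppose also that, for each $\xi$, all maximizers $y$ give the same $\nabla_\xi H(\xi,y)$. Then $\max_yH(\xi,y)$ is continuously differentiable, with this gradient.

The function $\delta$ is continuous and concave on $X$, and it is positive exactly on $\operatorname{int}X$. The function $\sigma$ is continuous, with $0\le\sigma(s,t)\le t$. The derivative $\partial_s(\sigma^2)$ equals $4\sigma\,(1-s/t)_+$ for $s,t>0$ and is zero otherwise, so it too is continuous. Hence $H$ and $\nabla_{(a,b)}H$ are continuous. Because of the exponential factor, both tend to zero as $\|y\|\to\infty$, locally uniformly in $(a,b)$. If $X$ is unbounded, we may therefore add a point at infinity at which both vanish. In particular, the maximum in (4) is attained.

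The maximum is positive if and only if $\langle b,a-y\rangle>0$ for some $y\in\operatorname{int}X$. Since $X$ is the closure of its interior, for $a\in X$ this means that $(a,b)$ is unsolved.

If the maximum is zero, then $\nabla_{(a,b)}H=0$ for all $y$. Suppose that it is positive. On $(0,\infty)^2$,

$$\sigma(s,t)=t\,[1-(1-s/t)_+^2]$$

is concave, continuously differentiable, and nondecreasing in each argument. Thus $\log H(a,b,\cdot)$ is strongly concave on the convex set where $H>0$, and the maximizer is unique. Danskin's theorem now applies. □

We record the gradient of $\varphi_2$ at an unsolved pair. Let $y$ be the maximizer in (4), and put

$$d:=a-y,\quad s:=\langle u,d\rangle,\quad t:=\delta(y),\quad w:=d-su,\quad \lambda:=\frac{\partial_s\sigma(s,t)}{\sigma(s,t)},\quad \nu:=\frac{\partial_t\sigma(s,t)}{\sigma(s,t)}. \tag{5}$$

Then $s,t>0$, $\lambda,\nu\ge0$, $\langle w,b\rangle=0$, and

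$$\nabla_a\varphi_2=2\varphi_2\,(d+\lambda u),\qquad \nabla_b\varphi_2=2\varphi_2\,\lambda w/\|b\|. \tag{6}$$

Direct computation gives

$$\lambda s+\nu t=1,\qquad \lambda s=\begin{cases}2(t-s)/(2t-s),&s<t,\\0,&s\ge t.\end{cases} \tag{7}$$

If $\lambda>0$, then $s<\delta(y)$, and hence $a-w=y+su\in X$. Therefore

$$\lambda>0\quad\Longrightarrow\quad -w\in D_X(a). \tag{8}$$

The next lemma contains the properties for which the two functions were designed.

**Lemma 2.2.** Let $j\in\{1,2\}$, let $(a,b)\in X\times\mathbb R^n$ be unsolved, and put $p:=\nabla_a\varphi_j(a,b)$ and $z:=\nabla_b\varphi_j(a,b)$. Then:

(i) $\langle z,b\rangle=0$ and $-z\in D_X(a)$;

(ii) if $z\ne0$, then $\langle p,z\rangle>0$;

(iii) if $z=0$, then $\langle p,v\rangle<0$ for some $v\in D_X(a)$.

**Proof.** For $j=2$, part (i) follows from (6) and (8). Parts (ii) and (iii) follow from

$$\langle p,z\rangle=4\varphi_2^2\,\lambda\|w\|^2/\|b\|,\qquad \langle p,y-a\rangle=-2\varphi_2\,(\|d\|^2+\lambda s)<0.$$

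Let $j=1$, so that $A\ge0$ and $\tau>0$. Put $Y:=(-B-\tau A)_+$, and decompose it as

$$Y=\eta A-\kappa B+V,\qquad \langle V,A\rangle=\langle V,B\rangle=0.$$

Then $\eta=\langle Y,A\rangle\ge0$ and $\kappa\le\|Y\|=\tau$. Also,

$$\tau^2=\langle Y,-B-\tau A\rangle=\kappa-\tau\eta.$$

Hence $\tau^2\le\kappa\le\tau$, which gives $0<\kappa\le1$ and $\gamma:=\eta+\tau\kappa>0$. It follows that

$$V+\gamma A=Y+\kappa(B+\tau A)=(1-\kappa)Y+\kappa(B+\tau A)_+\ge0. \tag{9}$$

Write $V=(v,v_0)\in\mathbb R^n\times\mathbb R$ and $h:=v-v_0a$. The relations $\langle V,B\rangle=0$ and $\langle V,A\rangle=0$ give, respectively,

$$\langle h,b\rangle=0,\qquad \langle h,v\rangle=\|V\|^2. \tag{10}$$

If $a_i=0$, then $A_i=0$, and (9) yields $h_i=v_i\ge0$. Thus $h\in D_X(a)$.

Differentiating the identity $\tau^2=\|(-B-\tau A)_+\|^2$, we obtain

$$\mathrm d\varphi_1=-\mu\langle Y,\mathrm dB+\tau\,\mathrm dA\rangle,\qquad \mu:=\frac{2\tau}{\tau+\eta}>0.$$

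Since $A$ and $B$ remain orthonormal, we have $\langle A,\mathrm dA\rangle=\langle B,\mathrm dB\rangle=0$ and $\langle A,\mathrm dB\rangle=-\langle B,\mathrm dA\rangle$. Consequently,

$$\mathrm d\varphi_1=\mu\big[\gamma\langle B,\mathrm dA\rangle-\langle V,\mathrm dB\rangle-\tau\langle V,\mathrm dA\rangle\big].$$

Up to a multiple of $A$, $\mathrm dA$ equals $(\mathrm da,0)/\alpha$. Up to a multiple of $B$, $\mathrm dB$ equals $(\mathrm db,-\langle a,\mathrm db\rangle-\langle b,\mathrm da\rangle)/\beta$. These multiples do not contribute, and so

$$z=-\frac{\mu}{\beta}\,h,\qquad p=\mu\Big[\Big(\frac\gamma\alpha+v_0\Big)\frac b\beta-\frac\tau\alpha\,v\Big].$$

This proves (i). By (10),

$$\langle p,z\rangle=\frac{\mu^2\tau}{\alpha\beta}\|V\|^2,$$

and $z=0$ if and only if $V=0$. This proves (ii). If $z=0$, then $p$ is a positive multiple of $b$, and (iii) holds because $(a,b)$ is unsolved. □

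For the scalar functions (2), we quote Lemma 2.3 of Ref. 1.

**Lemma 2.3.** Let $\psi\in\{\psi_1,\psi_2\}$, $a\ge0$ and $b\in\mathbb R$. Then $\partial_b\psi(a,b)$ is positive if $a>0$ and $b>0$, negative if $b<0$, and zero otherwise. Moreover, $\partial_a\psi(a,b)\ge0$, with equality if $b<0$.

## 3. Regularity Conditions

To treat the old and the new functions together, let

$$X=\mathbb R^k_+\times X_1\times\dots\times X_m,\qquad k,m\ge0,$$

where each $X_l\subset\mathbb R^{n_l}$ is closed and convex with nonempty interior. Subscripts $i\le k$ denote the first $k$ components of a vector, and superscripts $l\le m$ denote its remaining blocks.

Let $\psi\in\{\psi_1,\psi_2\}$. For each $l$, let $\varphi^l$ be the function (4) for $X_l$; if $X_l$ is a nonnegative orthant, (3) may be used instead. The merit function

$$f(x):=\sum_{i=1}^k\psi(x_i,F_i(x))+\sum_{l=1}^m\varphi^l(x^l,F^l(x)) \tag{11}$$

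is continuously differentiable on the open set

$$\Omega:=\{x\mid F^l(x)\neq0,\ l=1,\dots,m\}.$$

For $k=0$ and $m=1$, it is $g_1$ or $g_2$, and then $X\setminus\Omega\subset S$.

**Definition 3.1.** For $x\in X$, let $Z(x)$ be the set of vectors $z\in\mathbb R^n$ with the following properties:

- for $i\le k$, $z_i$ is positive if $x_i>0$ and $F_i(x)>0$, negative if $F_i(x)<0$, and zero otherwise;
- for $l\le m$, $\langle z^l,F^l(x)\rangle=0$ and $-z^l\in D_{X_l}(x^l)$, and $z^l=0$ if $(x^l,F^l(x))$ is solved for $X_l$.

We call $x$ *regular* if, for each nonzero $z\in Z(x)$, the vector $q=\nabla F(x)^{\mathsf T}z$ satisfies at least one of the conditions

$$z_iq_i>0\quad\text{for some }i\le k, \tag{12}$$

$$z^l\ne0\ \text{ and }\ \langle z^l,q^l\rangle\ge0\quad\text{for some }l\le m. \tag{13}$$

For $m=0$, this is the definition of Ref. 1. In (13), the inequality is weak, and only directions orthogonal to $F^l(x)$ are tested. These two features bring quasimonotone maps within the scope of the main result.

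**Theorem 3.1.** Let $x\in X\cap\Omega$ be a stationary point of the function (11) on $X$. Then $x$ solves VI$(X,F)$ if and only if it is regular.

**Proof.** At a solution $Z(x)=\{0\}$, so every solution is regular.

Conversely, let $x$ be regular and stationary, and assume that $x\notin S$. Let $p$ and $z$ collect the partial gradients of the summands of (11) with respect to their first and second arguments. Then

$$\nabla f(x)=p+q,\qquad q=\nabla F(x)^{\mathsf T}z,$$

and $z\in Z(x)$ by Lemmas 2.1–2.3. Since $X$ is a product, the stationarity inequality holds on each factor separately.

Suppose that $z=0$. By Lemma 2.3, the first $k$ pairs $(x_i,F_i(x))$ are complementary, so some pair $(x^l,F^l(x))$ is unsolved. Since $\nabla f(x)=p$, Lemma 2.2(iii) contradicts stationarity on $X_l$.

Hence $z\ne0$, and (12) or (13) holds. If (12) holds, Lemma 2.3 gives $z_ip_i\ge0$, and therefore

$$z_i[\nabla f(x)]_i>0.$$

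The direction $-z_i$ is feasible for the $i$th factor, because $z_i>0$ only when $x_i>0$. This contradicts stationarity.

If (13) holds, then $(x^l,F^l(x))$ is unsolved, and Lemma 2.2(ii) gives

$$\langle z^l,[\nabla f(x)]^l\rangle=\langle z^l,p^l\rangle+\langle z^l,q^l\rangle>0.$$

Since $-z^l\in D_{X_l}(x^l)$, this again contradicts stationarity. □

**Remark 3.1.** One may also take $\psi(a,b)=(\sqrt{a^2+b^2}-a-b)^2$. For $a\ge0$, both of its partial derivatives have the sign that Lemma 2.3 gives for $\partial_b\psi$. The same proof then allows (12) to be relaxed to "$z_i\neq0$ and $z_iq_i\ge0$ for some $i\le k$." For $m=0$, this recovers the $P_0$ result of Ref. 5.

From now on, $k=0$ and $m=1$. The sufficient conditions below are the principal consequence of Theorem 3.1.

**Corollary 3.1.** Let $j\in\{1,2\}$, and let $x$ be a stationary point of $g_j$ on $X$.

(i) The point $x$ solves VI$(X,F)$ if

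$$\langle v,\nabla F(x)v\rangle\ge0\qquad\text{for all }v\in D_X(x)\text{ with }\langle F(x),v\rangle=0. \tag{14}$$

(ii) If $F$ is quasimonotone on $X$, then (14) holds at every point of $X$ where $F$ is nonzero, and $x$ solves VI$(X,F)$.

**Proof.** Zeros of $F$ in $X$ are solutions. At other points, (14) implies regularity, which proves (i).

For (ii), we recall why quasimonotonicity gives (14); cf. Ref. 17. Let $x\in\operatorname{int}X$, $F(x)\neq0$ and $\langle F(x),v\rangle=0$. For small $t,\epsilon>0$, the point $y=x+tv+\epsilon F(x)$ lies in $X$ and satisfies $\langle F(x),y-x\rangle>0$. Hence $\langle F(y),y-x\rangle\ge0$. Letting $\epsilon\to0$ gives

$$\langle F(x+tv)-F(x),v\rangle\ge0.$$

Dividing by $t$ and letting $t\to0$, we obtain $\langle v,\nabla F(x)v\rangle\ge0$.

For a boundary point $x$ with $F(x)\ne0$, take interior points $x_r\to x$. Apply the inequality at $x_r$ to the projection of $v$ onto $F(x_r)^\perp$, and pass to the limit. □

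For $g_2$, the conclusion can be made quantitative, with explicit constants. We measure the failure of stationarity by

$$\chi(x):=\sup\{-\langle\nabla g_2(x),v\rangle\mid v\in D_X(x),\ \|v\|\le1\}.$$

**Theorem 3.2.** Let $x\in X$ satisfy $F(x)\ne0$ and (14). Then

$$\chi(x)\ \ge\ g_2(x)\,\min\left\{\frac{\delta(c)}{2\sqrt{1+\|x-c\|}},\ \frac{\|F(x)\|}{\|\nabla F(x)\|}\right\},$$

where the matrix norm is the operator norm, and the last ratio is $+\infty$ if $\nabla F(x)=0$.

**Proof.** We may assume that $g_2(x)>0$. Use the notation (5) with $a=x$ and $b=F(x)$, and put $M:=\nabla F(x)$. By (6),

$$\zeta:=\frac{\nabla g_2(x)}{2g_2(x)}=d+\lambda u+\frac{\lambda}{\|b\|}M^{\mathsf T}w.$$

With $\epsilon:=\chi(x)/(2g_2(x))$, we have $\langle\zeta,v\rangle\le\epsilon\|v\|$ whenever $-v\in D_X(x)$. The assertion is immediate unless

$$\epsilon\|M\|<\|b\|/2\qquad\text{and}\qquad\epsilon<\delta(c)/4\le1/4,$$

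so we assume these inequalities.

If $\lambda>0$, then (8) and (14) give $\langle w,Mw\rangle\ge0$ and $\|w\|^2\le\langle\zeta,w\rangle\le\epsilon\|w\|$. Hence $\|w\|\le\epsilon$, and

$$\langle w,Md\rangle=\langle w,Mw\rangle+s\langle w,Mu\rangle\ge-s\|b\|/2.$$

Since $-d\in D_X(x)$, it follows, whether or not $\lambda$ vanishes, that

$$\|d\|^2+\lambda s/2\le\langle\zeta,d\rangle\le\epsilon\|d\|.$$

Therefore $s\le\|d\|\le\epsilon$, and

$$\|d\|^2+\lambda s\le2\epsilon\|d\|-\|d\|^2\le\epsilon^2<1/16. \tag{15}$$

By (7), $s\le t/2$ would imply $\lambda s\ge2/3$. Thus $s>t/2$, and

$$t<2\epsilon<\delta(c)/2,\qquad \nu s\ge\nu t/2=(1-\lambda s)/2\ge1/4. \tag{16}$$

Now move the maximizer $y$ toward $c$. By concavity,

$$\delta(y+\vartheta(c-y))\ge t+\vartheta(\delta(c)-t),\qquad 0\le\vartheta\le1.$$

Since $\sigma$ is nondecreasing in $t$, substituting this bound into $\frac12\log H$ gives a differentiable function of small $\vartheta\ge0$ that is largest at $\vartheta=0$. Its derivative there is nonpositive:

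$$\nu(\delta(c)-t)-\langle\lambda u+d,c-y\rangle+2\|c-y\|^2\le0.$$

Multiply by $s$, and use (15), (16) and $\|c-y\|\le1+\|x-c\|$. This yields

$$\delta(c)/8\le(\lambda s+\|d\|^2)\,\|c-y\|\le\epsilon^2(1+\|x-c\|).$$

As $\delta(c)\le1$, we conclude that $2\epsilon\ge\delta(c)/(2\sqrt{1+\|x-c\|})$. □

A descent method also needs its iterates to stay bounded. When $S$ is nonempty, level sets can be bounded only if $S$ is bounded. For $g_2$ and pseudomonotone $F$, nothing more is required.

**Theorem 3.3.** If $F$ is pseudomonotone on $X$ and $S$ is nonempty and bounded, then every level set $\{x\in X\mid g_2(x)\le C\}$ is bounded.

**Proof.** Suppose that $x_r\in X$, $\|x_r\|\to\infty$ and $g_2(x_r)\le C$. Passing to a subsequence, we may assume that $x_r/\|x_r\|$ tends to a recession direction $e\ne0$ of $X$. Since $S$ is bounded, we may also assume that $F(x_r)\ne0$.

Fix $y\in\operatorname{int}X$, and put $t:=\delta(y)/2$ and $y_r:=y-tF(x_r)/\|F(x_r)\|$. Then $\delta(y_r)\ge t$. Whenever $\langle F(x_r),x_r-y\rangle\ge0$, using $y_r$ in (4) gives

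$$g_2(x_r)\ge t^2e^{\|y_r-x_r\|^2-2\|y_r-c\|^2}.$$

The right-hand side tends to infinity. Hence, for all large $r$, we have $\langle F(x_r),y-x_r\rangle>0$, and so $\langle F(y),y-x_r\rangle\ge0$. Dividing by $\|x_r\|$ gives $\langle F(y),e\rangle\le0$ in the limit. By continuity, this holds for all $y\in X$.

Take $x^*\in S$ and $\vartheta\ge0$, and put $\bar x:=x^*+\vartheta e\in X$. By pseudomonotonicity,

$$\langle F(y),y-\bar x\rangle=\langle F(y),y-x^*\rangle-\vartheta\langle F(y),e\rangle\ge0\qquad\text{for all }y\in X.$$

Letting $y$ approach $\bar x$ along segments in $X$ shows that $\bar x\in S$. Thus $S$ contains a ray, which is a contradiction. □

The discontinuity of $g_j$ at the zeros of $F$ does not obstruct the usual convergence argument for gradient projection. For $x\in X\setminus S$, put

$$v(x):=\Pi_X(x-\nabla g_j(x))-x,$$

where $\Pi_X$ is the projection onto $X$. Start from any $x_0\in X$, and stop if $g_j(x_r)=0$. Otherwise, set $x_{r+1}=x_r+tv(x_r)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ for which

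$$g_j(x_r+tv(x_r))\le g_j(x_r)-\tfrac t2\|v(x_r)\|^2. \tag{17}$$

**Corollary 3.2.** Let $j\in\{1,2\}$, and let $F$ be quasimonotone on $X$. The method is well defined. Either it stops at a solution, or every accumulation point of $\{x_r\}$ is a solution. In the latter case, $\operatorname{dist}(x_r,S)\to0$ if $j=2$, $F$ is pseudomonotone, and $S$ is nonempty and bounded.

**Proof.** Let $\bar x\in X\setminus S$. Then $g_j$ is continuously differentiable near $\bar x$, and $v(\bar x)\ne0$ by Corollary 3.1. The projection inequality gives $\langle\nabla g_j(x),v(x)\rangle\le-\|v(x)\|^2$. By continuity, there is a $\bar t>0$ such that (17) holds for all $t\le\bar t$ and all $x_r$ near $\bar x$.

Thus the line search terminates, and each iterate near $\bar x$ lowers $g_j$ by at least a fixed positive amount. Since $g_j\ge0$, the point $\bar x$ is not an accumulation point. The last assertion follows from Theorem 3.3. □

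We close by showing that three features of our results cannot be avoided: the discontinuity at $F(x)=0$, the scale invariance, and the use of different functions for $P$-matrices and for pseudomonotone maps.

**Proposition 3.1.** Let $\Psi:X\times\mathbb R^n\to[0,\infty)$ vanish exactly at the solved pairs, and put $f_F(x):=\Psi(x,F(x))$. Let $\mathcal F$ be the class of infinitely differentiable maps that are pseudomonotone on $X$ and for which (1) has a unique solution.

(i) If $\Psi$ is continuous, then for some $F\in\mathcal F$ the function $f_F$ has a local minimizer in $\operatorname{int}X$ that is not a solution.

(ii) Suppose that $\Psi$ is continuously differentiable on $X\times(\mathbb R^n\setminus\{0\})$, and that $f_F$ has no spurious stationary point for any $F\in\mathcal F$. Then $\Psi(a,tb)=\Psi(a,b)$ for all $t>0$.

(iii) Under the assumptions of (ii), let $X=\mathbb R^n_+$ with $n\ge2$. Then $f_F$ has a spurious stationary point for some affine $F$ whose Jacobian is a $P$-matrix.

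**Proof.** For any $a$ and $b$, and any infinitely differentiable function $\ell>0$, the map

$$F(x)=\ell(x)(x-a+b)$$

belongs to $\mathcal F$. Its only solution is $\Pi_X(a-b)$.

(i) Take $a\in\operatorname{int}X$, $b\ne0$, and a closed ball $Q\subset\operatorname{int}X$ with center $a$ and positive radius less than $\|b\|$. The ball contains no solution, so

$$\omega:=\min_{x\in\partial Q}\Psi(x,x-a+b)>0.$$

Since $\Psi(a,0)=0$, we can choose $\ell$ with $\ell=1$ on $\partial Q$ and $\Psi(a,\ell(a)b)<\omega$. The minimum of $f_F$ over $Q$ is then attained in the interior of $Q$.

(ii) Let $(a,b)$ be unsolved, and let $p$ and $z$ be the partial gradients of $\Psi$ there. For $\ell(x)=e^{\langle v,x-a\rangle}$, we have

$$\nabla f_F(a)=p+z+\langle b,z\rangle v.$$

If $\langle b,z\rangle\ne0$, a suitable $v$ makes this gradient zero, contrary to the assumption. Hence

$$\langle b,\nabla_b\Psi(a,b)\rangle=0 \tag{18}$$

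at all unsolved pairs. Multiplying $b$ by $t>0$ does not change whether a pair is solved, so the assertion follows.

(iii) For $s,t\ge0$, let

$$h(s,t):=\Psi\big((s,1,\dots,1),(1,t,0,\dots,0)\big).$$

This function vanishes only at the origin. Choose $\epsilon>0$ smaller than its minimum on the segment $s+t=1$. Among the points with $s+t\le1$ and $h(s,t)\le\epsilon(s+t)$, take one that maximizes $s+t$. At this point $s+t<1$, and by maximality both partial derivatives of $h$ are at least $\epsilon$. By continuity, both are positive at some point with $s,t>0$.

Let $(a,b)$ be the corresponding unsolved pair, with partial gradients $p$ and $z$. Then $p_1>0$ and $z_2>0$, and (18) gives $z_1=-tz_2<0$. Let $e_1$ be the first unit vector, and put

$$N:=I-(p+z)e_1^{\mathsf T}/z_1.$$

This matrix differs from $I$ only in its first column. Each of its principal minors is therefore $1$ or $-p_1/z_1>0$, so $N^{\mathsf T}$ is a $P$-matrix. For $F(x)=b+N^{\mathsf T}(x-a)$, we obtain $\nabla f_F(a)=p+Nz=0$, although $a$ is not a solution. □

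## 4. Concluding Remarks

The regularity theorem of Ref. 1 has been extended to a family of reformulations that includes two scale-invariant merit functions. For these two, every stationary point is a solution whenever $F$ is continuously differentiable and quasimonotone. No continuously differentiable function of $(x,F(x))$ has this property, so some loss of smoothness at the zeros of $F$ is necessary.

The function $g_1$ is inexpensive to evaluate, but the gradient estimate and the boundedness of level sets were proved only for $g_2$. We do not know whether a function as inexpensive as $g_1$ can have all these properties. Numerical performance has not been examined.

## References

1. SOLODOV, M. V., *Stationary Points of Bound Constrained Minimization Reformulations of Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 94, pp. 449–467, 1997.
2. FUKUSHIMA, M., *Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems*, Mathematical Programming, Vol. 53, pp. 99–110, 1992.
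3. MANGASARIAN, O. L., and SOLODOV, M. V., *Nonlinear Complementarity as Unconstrained and Constrained Minimization*, Mathematical Programming, Vol. 62, pp. 277–297, 1993.
4. FACCHINEI, F., and KANZOW, C., *On Unconstrained and Constrained Stationary Points of the Implicit Lagrangian*, Journal of Optimization Theory and Applications, Vol. 92, pp. 99–115, 1997.
5. FISCHER, A., *New Constrained Optimization Reformulation of Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 97, pp. 105–117, 1998.
6. DE LUCA, T., FACCHINEI, F., and KANZOW, C., *A Semismooth Equation Approach to the Solution of Nonlinear Complementarity Problems*, Mathematical Programming, Vol. 75, pp. 407–439, 1996.
7. YAMASHITA, N., and FUKUSHIMA, M., *Some Properties of the Restricted NCP-Functions for the Nonlinear Complementarity Problem*, RIMS Kôkyûroku, Vol. 1015, 1997.
8. SUN, D., and WOMERSLEY, R. S., *A New Unconstrained Differentiable Merit Function for Box Constrained Variational Inequality Problems and a Damped Gauss–Newton Method*, SIAM Journal on Optimization, Vol. 9, pp. 388–413, 1999.
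9. PAPPALARDO, M., MASTROENI, G., and PASSACANTANDO, M., *Merit Functions: A Bridge between Optimization and Equilibria*, Annals of Operations Research, Vol. 240, pp. 271–299, 2016.
10. LI, M. H., MENG, K. W., and YANG, X. Q., *Kurdyka–Łojasiewicz Inequality and Error Bounds of D-Gap Functions for Nonsmooth and Nonmonotone Variational Inequality Problems*, arXiv:2212.02759, 2022.
11. ZHAO, L., ZHU, D., and ZHANG, S., *New Classes of Non-Monotone Variational Inequality Problems Solvable via Proximal Gradient on Smooth Gap Functions*, arXiv:2510.12105, 2025.
12. FACCHINEI, F., and PANG, J. S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.
13. GEIGER, C., and KANZOW, C., *On the Resolution of Monotone Complementarity Problems*, Computational Optimization and Applications, Vol. 5, pp. 155–173, 1996.
14. ANDERSEN, E. D., and YE, Y., *On a Homogeneous Algorithm for the Monotone Complementarity Problem*, Mathematical Programming, Vol. 84, pp. 375–399, 1999.
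15. ELZINGA, J., and MOORE, T. G., *A Central Cutting Plane Algorithm for the Convex Programming Problem*, Mathematical Programming, Vol. 8, pp. 134–145, 1975.
16. NESTEROV, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
17. KARAMARDIAN, S., SCHAIBLE, S., and CROUZEIX, J. P., *Characterizations of Generalized Monotone Maps*, Journal of Optimization Theory and Applications, Vol. 76, pp. 399–413, 1993.
18. DANSKIN, J. M., *The Theory of Max-Min and Its Application to Weapons Allocation Problems*, Springer, Berlin, 1967.
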